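\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rad}{\mathcal R^{\mathrm{ad}}}
\newcommand{\Rst}{\mathcal R^{\mathrm{st}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{\bf Smooth Non-Stationary Bandits on a Fixed Calendar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit policies are often revised only on dates fixed in advance, while the environment keeps drifting. We ask what such a calendar costs in the model of \citet{jia}, where each mean reward is a $\beta$-H\"older function of time. We determine the minimax dynamic regret, up to logarithmic factors, for every integer $\beta\ge1$, every fixed number $k$ of arms and every number $M$ of batches. If each revision date may be chosen at the previous one, the regret is $\tilde\Theta(T^{(\beta+1)/(2\beta+1)}+T/M^\beta)$. Fixing the dates adds a third term, equal to $T^{2/3}/M$ for $k\ge3$ and to $\max_{1\le m\le\beta}(T^2/M^{m+1})^{m/(3m+1)}$ for $k=2$. Consequently, a fixed calendar is nearly optimal for all $M$ if and only if $\beta\le4$ when there are at least three arms, and if and only if $\beta\le8$ when there are two. The third term is forced by polynomial reward functions, so no amount of smoothness removes it. The matching upper bounds use a policy that buys information just before its plan expires, together with a higher-order inequality for the energy of crossings.
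\end{abstract}

\section{Introduction}\label{sec:intro}
A decision maker who learns from experience must decide what to try, and also when to look at the results. The multi-armed bandit model usually leaves out the second decision by letting the learner react to every reward. In many applications, however, a schedule of prices, treatments or advertisements is prepared, run for some time, and only then reviewed. In a stationary environment with finitely many arms this costs almost nothing. Over $T$ rounds, $O(\log\log T)$ reviews suffice for nearly optimal regret, and their dates can be fixed in advance \citep{perchet,gao}.

Now let the environment drift. \citet{jia} proposed a model in which the mean reward of arm $a$ in round $t$ is
\[r_a(t)=\mu_a(t/T)\]
for a $\beta$-H\"older function $\mu_a$. They proved an $\Omega(T^\gamma)$ lower bound on the dynamic regret, where throughout this paper
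\[\gamma=\frac{\beta+1}{2\beta+1},\]
and matched it for $\beta=1,2$. They conjectured that the bound is always tight, so that very smooth bandits would be nearly as easy as stationary ones. \citet{suk} later obtained the rate $\tilde O(T^\gamma)$ for all $\beta$, with smoothness imposed on the suboptimality gaps.

The policy of \citet{jia} restarts on a fixed calendar, but it watches the rewards continually between restarts. Smoothness suggests that this should be unnecessary, because a smooth curve can be forecast. This leads to our first question.
\begin{center}
Q1: \emph{How often must a learner review its policy under smooth drift?}
\end{center}
We show that $M$ well-timed reviews give regret $\tilde\Theta(T^\gamma+T/M^\beta)$. Thus $T^{1/(2\beta+1)}$ reviews suffice for the optimal rate, and this exponent vanishes as $\beta\to\infty$. So far, smooth bandits again resemble stationary ones.

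The policy behind this bound chooses its own review dates. In particular, it can ask for extra reviews when it sees that one arm is about to overtake another. A fixed calendar does not allow this, which brings us to the main question.
\begin{center}
Q2: \emph{Can the review dates be fixed in advance, as in stationary bandits?}
\end{center}
The answer has a sharp threshold. With three or more arms, it is yes exactly when $\beta\le4$. With two arms, it is yes exactly when $\beta\le8$.

\subsection{Our Contributions}
We call the rounds between two reviews a \emph{batch}. The set of review dates is a \emph{grid}, which is \emph{static} if it is fixed in advance and \emph{adaptive} otherwise. For an integer $m\ge1$ and a real $M\ge1$, write
\[\rho_m(M)=\left(\frac{T^2}{M^{m+1}}\right)^{m/(3m+1)}.\]

\begin{enumerate}
\item {\bf Minimax regret for every number of batches.} We prove the following rates, up to logarithmic factors (Theorems \ref{thm:adaptive}, \ref{thm:two} and \ref{thm:multi}). The last column gives the exponent $\xi$ for which $\tilde\Theta(T^\xi)$ batches are necessary and sufficient for regret $\tilde O(T^\gamma)$ (Corollary \ref{cor:threshold}).
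\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Grid & Arms & Minimax regret & $\xi$\\
\midrule
adaptive & $k\ge2$ & $T^\gamma+T/M^\beta$ & $\frac1{2\beta+1}$\\
static & $k=2$ & $T^\gamma+T/M^\beta+\max_{m\le\beta}\rho_m(M)$ & $\frac{\max\{1,\,(\beta-2)/6\}}{2\beta+1}$\\
static & $k\ge3$ & $T^\gamma+T/M^\beta+T^{2/3}/M$ & $\frac{\max\{1,\,(\beta-1)/3\}}{2\beta+1}$\\
\bottomrule
\end{tabular}
\end{center}
On a static grid, $\xi$ is not monotone in $\beta$. For $k\ge3$ it falls to $1/9$ at $\beta=4$ and then rises towards $1/6$. For $k=2$ it falls to $1/17$ at $\beta=8$ and then rises towards $1/12$. Past the threshold, a learner needs \emph{more} reviews to collect the benefit of more smoothness.

\item {\bf Lower bounds.} The static terms come from a single crossing in the middle of a batch. The learner must commit while the rising arm is still clearly suboptimal, and at that time information about it is expensive. For $k\ge3$, affine rewards suffice. For $k=2$, the threshold is set by a crossing at the inflection point of a cubic.

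\item {\bf Upper bounds.}
\begin{enumerate}
\item {\bf One policy for both static rates.} Our \emph{Plan-and-Probe} policy makes optimistic plans whose expiry dates are known in advance. Before a plan expires, it buys information for the rounds that will be left uncovered. A rent-or-buy rule decides how much to buy, without estimating the order of the crossing.
\item {\bf A higher-order energy inequality.} \citet{jia} showed for $\beta=2$ that the slopes at fast crossings have a bounded sum. We prove a counterpart for every $\beta$ and for near-crossings of every order. It shows that an adversary gains nothing, beyond the terms in the table, by combining many crossings.
\end{enumerate}
\end{enumerate}

\section{Formulation}\label{sec:formulation}
There are $k\ge2$ arms and $T$ rounds. The rewards $Z_a^t$, for $a\in[k]$ and $t\in[T]$, are independent with means $r_a(t)$, and each $Z_a^t-r_a(t)$ is $1$-subgaussian. In round $t$ the learner selects an arm $A_t$ and earns $Z_{A_t}^t$. The \emph{one-armed} setting is the case $k=2$ in which one arm is known to have mean $0$.

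\subsection{The H\"older Family}
We use the family of \citet{jia}.

\begin{definition}[H\"older Family]
For an integer $\beta\ge1$ and $L>0$, the class $\Sigma(\beta,L)$ consists of the $(\beta-1)$-times differentiable functions $\mu$ on $[0,1]$ for which $\mu$ and $\mu^{(\beta-1)}$ are $L$-Lipschitz. An instance belongs to $\Sigma_k(\beta,L)$ if $r_a(t)=\mu_a(t/T)$ with $\mu_a\in\Sigma(\beta,L)$ and $|\mu_a|\le1$ for every arm $a$.
\end{definition}

The learner knows $T,k,\beta,L$. We regard $k,\beta,L$ as fixed and $T$ as sufficiently large. The symbols $c,C$ denote positive constants that depend only on $k,\beta,L$ and may change from line to line. A tilde on $O,\Omega,\Theta$ hides powers of $\log T$. All bounds are uniform in $1\le M\le T$. For an interval $W$, we write $\|f\|_W=\sup_W|f|$.

If $p_x$ is the Taylor polynomial of $\mu_a$ of degree $\beta-1$ at $x$, then
\begin{equation}\label{eq:taylor}
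|\mu_a(x')-p_x(x')|\le L|x'-x|^\beta .
\end{equation}
In particular $\|p_x\|_{[0,1]}\le1+L$. All norms on polynomials of degree less than $\beta$ are equivalent, so $|\mu_a^{(m)}|\le C$ for every $m<\beta$.

\subsection{Batches and the Regret}
\begin{definition}[Batched Policy]
An \emph{$M$-batch policy} has review dates $0=t_0\le t_1\le\dots\le t_M=T$. At time $t_{j-1}$, using the rewards earned so far and its internal randomness, it chooses $t_j$ and the arms $A_t$ for all $t_{j-1}<t\le t_j$. The policy is \emph{static} if $t_1,\dots,t_M$ are deterministic.
\end{definition}

These are the two grid models of \citet{gao}. In both, the arm may vary within a batch, and in neither can a batch be interrupted.

\begin{definition}[Regret]
The \emph{gap} of arm $a$ in round $t$ is $\max_b r_b(t)-r_a(t)$. The \emph{cost} of a set of rounds is the sum of the gaps of the arms selected in them. The \emph{regret} is the expected cost of all $T$ rounds. We write $\Rad_k(M)$ for the minimax regret on $\Sigma_k(\beta,L)$ over all $M$-batch policies, and $\Rst_k(M)$ for the minimax regret over the static ones.
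\end{definition}

\section{Related Work}\label{sec:related}
The relevant literature concerns smooth non-stationarity, batched bandits, rare updates in linear models, and the geometry of smooth functions.

\medskip\noindent{\bf Smooth Non-stationarity.}
\citet{besbes} established the $T^{2/3}$ rate under a variation budget, and \citet{kg} gave instance-dependent bounds for Lipschitz drift. We take from \citet{jia} the model, the idea of concatenating smooth bumps in a lower bound, and the idea of charging regret to the energy of fast crossings. \citet{suk} obtains the rate $T^\gamma$ without knowledge of $\beta$, and tracks the dependence on $k$ and on the H\"older constant. None of these papers limits the number of reviews. We claim no novelty for the rate at $M=T$.

\medskip\noindent{\bf Batched Bandits.}
\citet{perchet} and \citet{gao} treat stationary arms. \citet{gao} show that adaptive grids improve on static ones by at most logarithmic factors. Similar conclusions hold for nonparametric bandits with i.i.d.\ contexts \citep{jiangma} and for kernelized bandits \citep{mcs}. Our results show exactly when this equivalence survives smooth drift. \citet{esfandiari} study adversarial rewards. They suggest batched non-stationary bandits as a direction, and observe an $\Omega(T/M)$ lower bound when abrupt changes are allowed. We know of no earlier result on batches under higher-order smoothness in time.

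\medskip\noindent{\bf Rare Updates in Linear Models.}
Our planner is the rarely switching algorithm of \citet{aps}, run on local polynomial features. Such features were used for smooth bandit optimization by \citet{liu}, and we handle their approximation error as in \citet{zanette}. The answer to Q1 follows from these tools once one notices that our features are known ahead of time. The work lies in Q2. For static grids and adversarial linear contexts, \citet{han} obtain a bound with an additive term of order $T/M$. A term of this size is too large for our purposes whenever $\beta\ge2$.

\medskip\noindent{\bf Elimination and Sublevel Sets.}
Our probing routine is a phased form of successive elimination \citep{evendar}, stopped by the break-even rule of competitive analysis \citep{karlin}. Its analysis uses the classical sublevel set estimate for a function with a large derivative; see \citet{ccw}. Counting degenerate points through local polynomial approximation is an idea from the quantitative Sard theorem of \citet{yomdin}. We prove the versions that we need.

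\section{Lower Bounds}\label{sec:lb}
All instances in this section have Gaussian rewards of variance $1$. Complete proofs are in Appendix \ref{app:lb}.

\subsection{Arbitrary Grids}
\begin{theorem}[Lower Bound, Any Grid]\label{thm:lb-any}
For every $k\ge2$ and $\beta\ge1$,
\[\Rad_k(M)\ge c\,(T^\gamma+T/M^\beta).\]
The same bound holds in the one-armed setting.
\end{theorem}

The first term is due to \citet{jia}. For the second, we place $2M$ bumps of height about $M^{-\beta}$ side by side, with random signs. At least half of them contain no review, and on those the learner can only guess the sign.

\subsection{A Crossing Inside a Batch}
On a static grid, the adversary knows where the learner cannot react. The next lemma, a standard change of measure, describes the choice that the learner then faces.

\begin{lemma}[Pay Before or Pay During]\label{lem:pay}
Fix a static policy and one of its batches. Let two instances, called $+$ and $-$, agree except that the mean of arm $a$ is higher by the constant $2q$ under $+$. Suppose that
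\begin{enumerate}
\item[\rm(i)] under $+$, arm $a$ has gap at least $g$ in every round before the batch;
\item[\rm(ii)] in $n$ rounds of the batch, arm $a$ has gap at least $q/2$ under $-$, and every other arm has gap at least $q/2$ under $+$.
\end{enumerate}
Then the regret is at least $\min\{g/(4q^2),\,nq/8\}$ on one of the two instances.
\end{lemma}

\subsection{The Main Lower Bounds}
Let $\Delta=1/M$. Some batch covers an interval of length $\Delta$ in normalized time. Let $y$ be its midpoint.

With three arms, we let two parallel lines at distance $q$ overtake a constant arm near $y$. Before the batch, a sample of either line costs at least order $\Delta$. After $y$, choosing the wrong line costs $q$ per round until the batch ends. Balancing $\Delta/q^2$ against $T\Delta q$ gives the following.

\begin{theorem}[Static Lower Bound, $k\ge3$]\label{thm:lb-three}
Let $k\ge3$ and $M\le T^{1/3}$. Every static $M$-batch policy has regret at least $c\,T^{2/3}/M$ on some instance in $\Sigma_k(\beta,L)$ whose reward functions are affine.
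\end{theorem}

With two arms this construction is unavailable. An error $q$ now matters only where the two curves are within about $q$ of each other. The adversary can lengthen this stretch to $q^{1/m}$ by making the difference vanish to order $m$ at $y$. In exchange, samples before the batch cost only about $\Delta^m$. Balancing $\Delta^m/q^2$ against $Tq^{1+1/m}$ gives $\rho_m(M)$.

\begin{theorem}[Static Lower Bound, One-armed]\label{thm:lb-one}
Let $1\le m\le\beta$ and $M\le T^{1/(2m+1)}$. Every static $M$-batch policy has regret at least $c\,\rho_m(M)$ on some one-armed instance in $\Sigma_2(\beta,L)$ whose changing arm is a polynomial of degree $m$.
\end{theorem}

For $M$ outside these ranges, $T^{2/3}/M\le T^{1/3}$ and $\rho_m(M)\le T^{m/(2m+1)}$, respectively. Both are below $T^\gamma$. By Theorem \ref{thm:lb-any}, the two bounds therefore hold on the whole H\"older family for all $M$.

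\section{Upper Bounds for Adaptive Grids and for Two Arms}\label{sec:ub}
We first describe a planner, which settles the adaptive case. We then fit it to a static grid. Both policies are defined for every $k$.

\subsection{Warm-up: Adaptive Grids}\label{sec:planner}
The planner controls only odd rounds. Unless we say otherwise, an even round repeats the arm of the preceding round.

Fix $h\in[T^{-1/(2\beta+1)},1]$ and divide the horizon into \emph{epochs} of $H=\lceil hT\rceil$ rounds, the last possibly shorter. If $t$ is the $s$-th round of its epoch, its feature vector is
\[\phi_t=\big(1,\ s/H,\ \dots,\ (s/H)^{\beta-1}\big).\]
For each arm the planner maintains
\[V_a=\beta I+\sum_t\phi_t\phi_t^\top,\qquad \hat\theta_a=V_a^{-1}\sum_t\phi_tZ_a^t,\]
where the sums run over the earlier planned rounds of the current epoch in which $a$ was selected. Put $\eps=L(2h)^\beta$ and $\alpha=C_0\sqrt{\log T}+\eps\sqrt H$, with $C_0$ a sufficiently large constant.

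\begin{definition}[Plan]\label{def:plan}
A \emph{plan} starts at an odd round and freezes the current values $\bar V_a,\bar\theta_a$ of $V_a,\hat\theta_a$. To this and the following odd rounds $t$, it assigns an arm maximizing
\[\langle\bar\theta_a,\phi_t\rangle+\alpha\|\phi_t\|_{\bar V_a^{-1}}.\]
It \emph{expires} at the first of these rounds after which $\prod_a\det V_a\ge2\prod_a\det\bar V_a$, or at the last odd round of the epoch if that comes sooner.
\end{definition}

The matrices $V_a$ depend only on which arms are selected in which rounds. Hence the whole plan, {\bf including its expiry date}, is known when the plan is made.

\begin{proposition}[Planned Rounds]\label{prop:plan}
Suppose a policy executes every plan in full, and makes a new one only after the previous one has expired. Then it makes at most $Ch^{-1}\log T$ plans. With probability at least $1-1/T$, the planned rounds cost $\tilde O(Th^\beta)$ in total.
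\end{proposition}

On an adaptive grid we simply use one batch per plan. Choosing $h$ accordingly gives the answer to Q1; see Appendix \ref{app:plan}.

\begin{theorem}[Optimal Regret, Adaptive Grid]\label{thm:adaptive}
For every $k\ge2$ and $\beta\ge1$,
\[\Rad_k(M)=\tilde\Theta\big(T^\gamma+T/M^\beta\big).\]
\end{theorem}

\subsection{The Plan-and-Probe Policy}\label{sec:pp}
On a static grid, a plan may expire long before the next review. The policy $\mathrm{PP}(\Delta)$ prepares for this in advance. Its parameter is $\Delta\in[T^{-1/2},1]$, and it runs the planner with
\[h=\max\{\Delta,\ T^{-1/(2\beta+1)}\}.\]

\noindent{\bf The grid.} Let $\ell=\lceil\log_2T\rceil$ and $n_0=2k\beta\ell$. Divide the horizon into \emph{blocks} $j=0,1,\dots$ of $n_j=\min\{2^jn_0,\lceil\Delta T\rceil\}$ rounds, truncating the last. Every block but the last begins with $\ell$ \emph{stages}, numbered from $0$, of $\beta D_j$ rounds each, where
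\[D_j=2\lfloor n_j/(2\beta\ell)\rfloor .\]
The review dates are the ends of all stages and blocks. This grid is static and has at most $(\ell+1)(\ell+1+\Delta^{-1})$ batches.

The \emph{window} $W_j\subseteq[0,1]$ is the closed interval of normalized time spanned by blocks $j$ and $j+1$. The \emph{rounds of $W_j$} are the rounds of these two blocks. Its length $w$ satisfies
\begin{equation}\label{eq:window}
n_j\le Tw\le3n_j,\qquad n_j\le2\Delta T,\qquad w\le4\Delta\le4h,
\end{equation}
and every point lies in at most three windows.

\medskip\noindent{\bf The policy.} At the start of block $j$, do the following.
\begin{enumerate}
\item If the previous plan has expired, or if $j=0$, make a plan starting at the next odd round.
\item If the current plan expires in block $j$ or $j+1$, and block $j$ is not the last, then \emph{probe} the window $W_j$ during block $j$, as described below.
\item Follow the plan on odd rounds until it expires. The remaining odd rounds of the block are \emph{bridge rounds}. On them, follow the recommendation obtained by probing $W_{j-1}$. In block $0$, use any arm.
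\end{enumerate}
Step 3 is well defined. If $W_{j-1}$ was not probed, then the plan in force in block $j-1$ outlasts block $j$, so block $j$ has no bridge rounds. Note also that each plan causes at most two windows to be probed.

\medskip\noindent{\bf Probing.} We drop the index $j$. A \emph{comb} of a stage is a set $\{t,t+D,\dots,t+(\beta-1)D\}$, where $t$ is one of the $D/2$ even rounds among the first $D$ rounds of the stage. Combs are disjoint and consist of even rounds, so they do not interfere with plans or bridges. Define
\[\Lambda=(6\beta\ell)^{\beta-1},\qquad\lambda=\beta\Lambda\Big(2L+\sqrt{2\log(2kT^3)}\Big),\qquad q_i=\lambda2^{-i}.\]
Let $i^*$ be the largest integer $i$ with $k4^i\le D/2$ and $2^iw^\beta\le1$. Then $0\le i^*<\ell$. Starting from $\cA_0=[k]$, run the following in stage $i=0,1,\dots$.
\begin{enumerate}
\item[(a)] Select each arm $a\in\cA_i$ on $4^i$ combs. Interpolate the $\beta$ rewards of each comb by a polynomial in $t$ of degree less than $\beta$. Let $\hat r_a$ be the average of these $4^i$ polynomials.
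\item[(b)] For each round $t$ of $W$, form the set of \emph{plausible} arms
\[S_i(t)=\Big\{a\in\cA_i:\ \hat r_a(t)\ge\max_{b\in\cA_i}\hat r_b(t)-2q_i\Big\}.\]
With $t$ ranging over the rounds of $W$, put
\[\cA_{i+1}=\bigcup_tS_i(t),\quad U_i=\#\{t:|S_i(t)|\ge2\},\quad\hat G_i=\max_t\max_{a,b\in\cA_{i+1}}\big(\hat r_a(t)-\hat r_b(t)\big).\]
\item[(c)] If $i=i^*$ or $q_iU_i\le4^i\hat G_i$, stop. Recommend any arm of $S_i(t)$ for each round $t$ of the next block.
\end{enumerate}
Up to constants, $q_iU_i$ bounds the cost of bridging with the present information, and $4^i\hat G_i$ estimates the price of another stage. Step (c) stops when more information costs as much as it could save.

\subsection{The Upper Bound for Two Arms}
\begin{proposition}[Generic Upper Bound, $k=2$]\label{prop:two}
On $\Sigma_2(\beta,L)$, the regret of $\mathrm{PP}(\Delta)$ is
\[\tilde O\Big(T^\gamma+T\Delta^\beta+\max_{1\le m\le\beta}\rho_m(1/\Delta)\Big).\]
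\end{proposition}

Taking $\Delta$ of order $(\log T)/M$ matches the lower bounds of Section \ref{sec:lb}.

\begin{theorem}[Optimal Regret, Static Grid, $k=2$]\label{thm:two}
For every $\beta\ge1$,
\[\Rst_2(M)=\tilde\Theta\Big(T^\gamma+T/M^\beta+\max_{1\le m\le\beta}\rho_m(M)\Big).\]
The same rate holds in the one-armed setting.
\end{theorem}

We outline the analysis. The \emph{cost of probing $W_j$} is the cost of its combs plus that of the bridge rounds in block $j+1$. Only $\tilde O(1/h)$ windows are probed, so we can afford $\tilde O(Th^{\beta+1})$ for each. A window can cost more only if the difference of two arms is large on it and changes quickly relative to its size.

\begin{definition}[Fast Windows and Their Energy]\label{def:fast}
Let $f=\mu_a-\mu_b$, let $1\le m\le\beta-1$, and put $C_1=8L\cdot4^\beta$. A window $W$ of length $w$ is \emph{$m$-fast} for $f$ if
\[\|f\|_W\ge C_1h^\beta\qquad\text{and}\qquad w^m\|f^{(m)}\|_W\ge\|f\|_W/12.\]
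Its \emph{energy} is $\kappa_W=\|f\|_W/w^m$.
\end{definition}

For example, if $f(x)=\kappa(x-y)^m$ and $y\in W$, then the energy has order $\kappa$.

\begin{lemma}[Key Lemma: Cost of Probing, $k=2$]\label{lem:key-two}
Let $k=2$ and $f=\mu_1-\mu_2$. With probability at least $1-1/T$, every probed window $W$ either costs $\tilde O(Th^{\beta+1})$, or is $m$-fast for some $m$ and costs
\[\tilde O\Big(Th^{\beta+1}+\|f\|_W^{\theta}\,(\Delta T)^{(1+\theta)/2}\Big),\qquad\text{where }\theta=\frac{m-1}{3m+1}.\]
\end{lemma}

A single window of constant energy thus costs $\tilde O(Th^{\beta+1}+\rho_m(1/\Delta))$, in line with the lower bound. It remains to rule out a larger total from many windows of small energy.

\begin{lemma}[Higher-order Conservation of Energy]\label{lem:energy}
Let $f=\mu_a-\mu_b$ and $1\le m\le\beta-1$. Every $m$-fast window satisfies $c\,h^{\beta-m}\le\kappa_W\le C$, and
\[\sum_{W\ m\text{-fast}}\kappa_W^{1/(\beta-m)}\le C\log^2T.\]
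\end{lemma}

For $\beta=2$ and $m=1$ this is a version, for windows, of the conservation of energy in \citet{jia}. Both the cost of a window and its share of the energy budget are powers of $\kappa_W$. The resulting bound is therefore largest at one of the two extremes. Windows of constant energy give $\rho_m(1/\Delta)$, and windows of minimal energy give $Th^\beta$. The details are in Appendices \ref{app:key}--\ref{app:final}.

\section{Multi-Armed Setting}\label{sec:multi}
The policy needs no change for $k\ge3$. What changes is that two arms can stay plausible throughout a window, while a third makes them expensive to sample. Only the trivial bound on $U_i$ is then available, and the key lemma takes the following form.

\begin{lemma}[Cost of Probing, Any $k$]\label{lem:key-multi}
With probability at least $1-1/T$, every probed window $W$ either costs $\tilde O(Th^{\beta+1})$, or is $1$-fast for some $f=\mu_a-\mu_b$ and costs
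\[\tilde O\Big(Th^{\beta+1}+\|f\|_W^{1/3}(\Delta T)^{2/3}\Big).\]
\end{lemma}

We sum these costs by applying Lemma \ref{lem:energy} to every pair of arms.

\begin{proposition}[Generic Upper Bound, Any $k$]\label{prop:multi}
On $\Sigma_k(\beta,L)$, the regret of $\mathrm{PP}(\Delta)$ is $\tilde O(T^\gamma+T\Delta^\beta+T^{2/3}\Delta)$.
\end{proposition}

\begin{theorem}[Optimal Regret, Static Grid, $k\ge3$]\label{thm:multi}
For every $k\ge3$ and $\beta\ge1$,
\[\Rst_k(M)=\tilde\Theta\big(T^\gamma+T/M^\beta+T^{2/3}/M\big).\]
\end{theorem}

We can now answer Q2.

\begin{corollary}[The Two Thresholds]\label{cor:threshold}
We have $\Rst_k(M)=\tilde O(\Rad_k(M))$ uniformly in $M$ if and only if
\[k=2\text{ and }\beta\le8,\qquad\text{or}\qquad k\ge3\text{ and }\beta\le4.\]
Moreover, $\tilde\Theta(T^\xi)$ batches are necessary and sufficient for regret $\tilde O(T^\gamma)$, with $\xi$ as in the table of Section \ref{sec:intro}.
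\end{corollary}

\begin{proof}
Let $M_0=T^{1/(2\beta+1)}$. The term $T/M^\beta$ is at most $T^\gamma$ exactly when $M\ge M_0$. The term $T^{2/3}/M$ is at most $T^\gamma$ exactly when $M\ge M_0^{(\beta-1)/3}$. The term $\rho_m(M)$ is at most $T^\gamma$ exactly when $M\ge M_0^{e_m}$, where
\[e_m=\frac{(m-1)\beta-(m+1)}{m(m+1)}=1+\frac{(m-1)(\beta-8)-(m-3)^2}{m(m+1)}.\]
If $\beta\le8$, then $e_m\le1$ for all $m$. For integers $m$ we have $(m-2)(m-3)\ge0$, that is, $\frac{m-1}{m(m+1)}\le\frac16$. So if $\beta\ge8$, then $e_m\le1+(\beta-8)/6=e_3$. This gives the values of $\xi$.

Above the threshold, the static and adaptive rates differ by a power of $T$ at $M=\lceil M_0\rceil$. At or below it, each static term is at most $T^\gamma$ for $M\ge M_0$. Its ratio to $T/M^\beta$ is monotone in $M$, and is at most $1$ at both $M=1$ and $M=M_0$. Hence the term is also dominated for $M\le M_0$.
\end{proof}

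\begin{remark}[Polynomial Rewards]
If the reward functions are known to be polynomials of degree less than $\beta$, the proof of Proposition \ref{prop:plan} applies with $h=1$ and $\eps=0$. It gives regret $\tilde O(\sqrt T)$ with $O(\log T)$ adaptive batches. By Theorems \ref{thm:lb-three} and \ref{thm:lb-one}, a static policy needs $\tilde\Omega(T^{1/6})$ batches for this regret with three affine arms, and $\tilde\Omega(T^{1/12})$ with a single quadratic or cubic arm.
\end{remark}

\section{Conclusions and Future Directions}
We determined the minimax regret of smooth non-stationary bandits for every number of reviews, on both kinds of grid. When the learner chooses its review dates, high smoothness makes the problem nearly as easy as a stationary one. When the dates are fixed, this resemblance ends at $\beta=4$ for three or more arms and at $\beta=8$ for two.

Our bounds treat $k$ and $L$ as constants, their logarithmic factors have exponents that grow with $\beta$, and our policies use the values of $\beta$ and $L$. We leave open the sharp dependence on $k$, and whether the same rates can be attained with unknown smoothness.

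\appendix

\section{Proofs of the Lower Bounds}\label{app:lb}
Consider the history up to round $t$, including the internal randomness, under two Gaussian instances $r$ and $r'$. By the chain rule, the Kullback--Leibler divergence between its two laws is
\[\tfrac12\,\mathbb E_r\sum_{s\le t}\big(r_{A_s}(s)-r'_{A_s}(s)\big)^2.\]
If this is at most $1/2$, then Pinsker's inequality bounds the total variation distance by $1/2$. The two error probabilities of any test then sum to at least $1/2$. In all constructions, arms that we do not mention have constant mean $-1$.

\begin{proof}[Proof of Theorem \ref{thm:lb-any}]
Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$, with $|\psi'|\le L$, $|\psi^{(\beta)}|\le L$, and $\psi\ge c$ on $[\frac14,\frac34]$. For an integer $K\le T/4$ and a uniformly random $v\in\{\pm1\}^K$, take one arm with mean $0$ and a changing arm with mean
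\[\mu_v(x)=K^{-\beta}\sum_{i=1}^Kv_i\,\psi(Kx-i+1).\]
This function lies in $\Sigma(\beta,L)$. \emph{Cell} $i$ is the set of rounds with $(i-1)/K<t/T\le i/K$. It has at most $2T/K$ rounds, and $|\mu_v|\ge cK^{-\beta}$ in at least $T/(4K)$ of them. Call the action in such a round \emph{wrong} if it is the changing arm and $v_i=-1$, or another arm and $v_i=1$. A wrong action costs at least $cK^{-\beta}$.

First take $K=\lceil(8T)^{1/(2\beta+1)}\rceil$. Flipping $v_i$ gives divergence at most $4TK^{-2\beta-1}\le1/2$. Each of the above rounds is therefore wrong with probability at least $1/4$. The average regret is at least $cTK^{-\beta}\ge cT^\gamma$.

For the second term we may assume $M\le T^{1/(2\beta+1)}$, since otherwise $T/M^\beta\le T^\gamma$. Take $K=2M$, and let $E_i$ be the event that cell $i$ lies within one batch. Each of $t_1,\dots,t_{M-1}$ splits at most one cell, so $\sum_i\mathbb P(E_i)\ge M$. The event $E_i$, and on it all actions in cell $i$, are determined by the history before cell $i$. That history is independent of $v_i$. Given $E_i$, each of the above rounds in cell $i$ is therefore wrong with probability $1/2$. The average regret is at least $cM\cdot(T/K)\cdot K^{-\beta}\ge cT/M^\beta$.
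\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pay}]
Suppose the regret under $+$ is at most $g/(4q^2)$. By (i), arm $a$ is then selected at most $1/(4q^2)$ times in expectation before the batch. Each selection contributes divergence $2q^2$, so the histories at the start of the batch have divergence at most $1/2$. These histories determine all actions in the batch. Hence
\[\mathbb P_+(A_t\ne a)+\mathbb P_-(A_t=a)\ge\tfrac12\]
for every round $t$ of the batch. By (ii), the two regrets sum to at least $nq/4$.
\end{proof}

In the next two proofs $\Delta=1/M$. Choose a batch $(t_{j-1},t_j]$ with at least $\Delta T$ rounds, and put $y=t_{j-1}/T+\Delta/2$.

\begin{proof}[Proof of Theorem \ref{thm:lb-three}]
Let $b=\min\{L,1\}/2$ and $q=bT^{-1/3}/4$. Since $M\le T^{1/3}$, we have $q\le b\Delta/4$. Take
\[\mu_1=0,\qquad\mu_2(x)=b(x-y),\qquad\mu_3^\pm(x)=b(x-y)\pm q.\]
These functions lie in $\Sigma(\beta,L)$ and are bounded by $1$. Before the batch, $\mu_3^+\le-b\Delta/2+q\le-b\Delta/4$. So condition (i) of Lemma \ref{lem:pay} holds for $a=3$ with $g=b\Delta/4$. Condition (ii) holds in the rounds with $y<t/T\le y+\Delta/2$, of which there are at least $\Delta T/4$. Both $g/q^2$ and $nq$ are at least $c\,T^{2/3}\Delta$.
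\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb-one}]
Let
\[b=\frac{\min\{L,1\}}{4\,m!},\qquad\delta=\frac18\Big(\frac{\Delta^m}T\Big)^{1/(3m+1)},\qquad q=2b\delta^m.\]
The assumption $T\Delta^{2m+1}\ge1$ gives $T^{-1/(2m+1)}/8\le\delta\le\Delta/8$. In particular $q\le\frac12b(\Delta/2)^m$. Let the changing arm have mean
\[\mu^\pm(x)=-b(y-x)^m\pm q.\]
It is bounded by $1$, and all its derivatives are bounded by $L$. Before the batch, $\mu^+\le-b(\Delta/2)^m+q$, so (i) holds with $g=\frac12b(\Delta/2)^m$. If $|x-y|\le\delta$, then $\mu^+(x)\ge q/2$ and $\mu^-(x)\le-q/2$. So (ii) holds with $n\ge\delta T$. Since $\Delta^m=T(8\delta)^{3m+1}$, both $g/q^2$ and $nq$ are at least $cT\delta^{m+1}\ge c\,\rho_m(M)$.
\end{proof}

\section{Proofs of Proposition \ref{prop:plan} and Theorem \ref{thm:adaptive}}\label{app:plan}
We use the following published result.

\begin{theorem}[{\citealp[Theorem 1]{aps}}]\label{thm:selfnorm}
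Let $(\mathcal F_t)$ be a filtration. Let $X_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t$ be $\mathcal F_t$-measurable and $1$-subgaussian given $\mathcal F_{t-1}$. Put $V_t=V_0+\sum_{s\le t}X_sX_s^\top$ for a fixed $V_0\succ0$. With probability at least $1-\delta$, for all $t$,
\[\Big\|\sum_{s\le t}\eta_sX_s\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta.\]
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:plan}]
There are at most $2/h$ epochs. Fix one. Since $\|\phi_t\|^2\le\beta$, the product $\prod_a\det V_a$ grows by a factor of at most $(1+T)^{k\beta}$ during the epoch. Every plan of the epoch, except possibly the last, doubles this product. This bounds the number of plans.

By \eqref{eq:taylor}, on the epoch we can write $r_a(t)=\langle\theta_a,\phi_t\rangle+b_a(t)$ with $\|\theta_a\|\le C$ and $|b_a(t)|\le\eps$. Let $\Phi$ be the matrix whose rows are the features used in $V_a$. Let $b$ and $\eta$ be the corresponding vectors of approximation errors and noises. Then
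\[V_a(\hat\theta_a-\theta_a)=-\beta\theta_a+\Phi^\top b+\Phi^\top\eta.\]
We bound the three terms in the $V_a^{-1}$-norm. The first is at most $\sqrt\beta\|\theta_a\|$. The second is at most $\|b\|\le\eps\sqrt H$, because $\Phi V_a^{-1}\Phi^\top\preceq I$. For the third, apply Theorem \ref{thm:selfnorm} with $\delta=1/(kT^2)$, taking $X_t=\phi_t$ on the planned rounds of arm $a$ in this epoch and $X_t=0$ otherwise. This gives the bound $C\sqrt{\log T}$. By a union bound over arms and epochs, with probability at least $1-1/T$ we always have $\|\hat\theta_a-\theta_a\|_{V_a}\le\alpha$. On this event, every plan satisfies
\[|\langle\bar\theta_a,\phi_t\rangle-r_a(t)|\le\alpha\|\phi_t\|_{\bar V_a^{-1}}+\eps\qquad\text{for all }a.\]
Since the planned arm $a=A_t$ maximizes the optimistic index, its gap is at most $2\alpha\|\phi_t\|_{\bar V_a^{-1}}+2\eps$.

Let $V_a$ be the matrix just before round $t$, and put $u_t=\|\phi_t\|_{V_a^{-1}}^2\le1$. The plan has not yet expired, so $V_a\succeq\bar V_a$ and $\det V_a<2\det\bar V_a$. All eigenvalues of $\bar V_a^{-1/2}V_a\bar V_a^{-1/2}$ therefore lie in $[1,2)$, which gives $\|\phi_t\|_{\bar V_a^{-1}}^2\le2u_t$. Round $t$ multiplies $\det V_a$ by $1+u_t$, and $u_t\le2\log(1+u_t)$. Hence $\sum_tu_t\le2k\beta\log(1+T)$ over the epoch. By Cauchy--Schwarz, its planned rounds cost at most
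\[C\alpha\sqrt{H\log T}+2\eps H=\tilde O(\sqrt H+\eps H).\]
The sum over epochs is $\tilde O(\sqrt{T/h}+Th^\beta)$. This is $\tilde O(Th^\beta)$ because $Th^{2\beta+1}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
The lower bound is Theorem \ref{thm:lb-any}. For the upper bound, start each plan at the first odd round after the previous one expires. A batch consists of the rounds of one plan and the even rounds that copy them. The gap of an arm changes by at most $2L/T$ per round, so the total cost is at most twice that of the planned rounds, plus $L$.

Take $h=\max\{T^{-1/(2\beta+1)},\,C(\log T)/M\}$, with the constant $C$ of Proposition \ref{prop:plan}. If $h\le1$, there are at most $M$ batches and the regret is $\tilde O(Th^\beta)$; the failure event contributes at most $2$. If $h>1$, then $M=O(\log T)$ and the trivial bound $2T$ is $\tilde O(T/M^\beta)$.
\end{proof}

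\section{Preliminaries for the Static Upper Bounds}\label{app:prelim}
\begin{definition}[Clean Event]
The \emph{clean event} is the event that, in every executed stage $i$ of every probed window $W$, we have $|\hat r_a(t)-r_a(t)|\le q_i$ for all $a\in\cA_i$ and all rounds $t$ of $W$.
\end{definition}

\begin{lemma}\label{lem:clean}
The clean event has probability at least $1-1/T$.
\end{lemma}

\begin{proof}
Condition on the history at the start of a stage, which fixes the combs of each arm. The nodes of a comb are at least $D\ge n/(2\beta\ell)$ apart, and $W$ has at most $3n$ rounds. Each Lagrange basis polynomial is therefore bounded by $(3n/D)^{\beta-1}\le\Lambda$ on the rounds of $W$.

Interpolation reproduces the Taylor polynomial. By \eqref{eq:taylor}, the bias of $\hat r_a(t)$ is at most $(1+\beta\Lambda)Lw^\beta\le2\beta\Lambda L\,2^{-i}$. Its noise is subgaussian with variance proxy $\beta\Lambda^24^{-i}$. By the choice of $\lambda$, the error exceeds $q_i$ with probability at most $1/(kT^3)$. There are at most $T$ stages, $k$ arms and $T$ rounds.
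\end{proof}

For an executed stage $i$ of a probed window $W$, with $t$ ranging over the rounds of $W$, define
\[G_i=\max_t\max_{a,b\in\cA_{i+1}}\big(r_a(t)-r_b(t)\big),\qquad Y_i=\min\{G_i/q_i^2,\ q_iU_i\}.\]
We will use repeatedly that \eqref{eq:window} and $Th^{2\beta+1}\ge1$ imply
\begin{equation}\label{eq:small}
1+\sqrt n+nh^\beta\le C\,Th^{\beta+1}.
\end{equation}

\begin{lemma}[Rent or Buy]\label{lem:rent}
On the clean event, every arm of $S_i(t)$ has gap at most $4q_i$ in round $t$. Moreover, the cost of probing $W$ is $\tilde O(Th^{\beta+1}+\max_iY_i)$.
\end{lemma}

\begin{proof}
Suppose $\cA_i$ contains every arm that is optimal in some round of $W$, as is true for $i=0$. If $a^*$ is optimal in round $t$, then $\hat r_{a^*}(t)\ge\hat r_b(t)-2q_i$ for all $b\in\cA_i$. So $a^*\in S_i(t)$, and $\cA_{i+1}$ has the same property. Any $a\in S_i(t)$ satisfies
\[r_a(t)\ge\hat r_a(t)-q_i\ge\hat r_{a^*}(t)-3q_i\ge r_{a^*}(t)-4q_i.\]
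This proves the first claim. It also shows that every round in the combs of stage $i+1$ costs at most $G_i$. If probing stops after stage $i$, the bridge rounds cost at most $4q_iU_i$, because a unique plausible arm is optimal.

We have $|\hat G_i-G_i|\le2q_i$, $4^i=\lambda^2/q_i^2$ and $4^iq_i=\lambda2^i\le\lambda\sqrt n$. Hence
\[X_i:=\min\{4^i\hat G_i,\ q_iU_i\}\le\lambda^2Y_i+2\lambda\sqrt n.\]
Stage $0$ costs at most $2k\beta$. After stage $i$ there are three cases.
\begin{enumerate}
\item Probing continues. Then $X_i=4^i\hat G_i$, and stage $i+1$ costs at most $k\beta4^{i+1}G_i\le4k\beta(X_i+2\lambda\sqrt n)$.
\item Probing stops with $q_iU_i\le4^i\hat G_i$. Then the bridge rounds cost at most $4q_iU_i=4X_i$.
\item Probing stops with $i=i^*$. By maximality, $2^{-i^*}\le2\max\{\sqrt{2k/D},\,w^\beta\}$. The bridge rounds cost at most $12nq_{i^*}=\tilde O(\sqrt n+nh^\beta)$.
\end{enumerate}
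There are at most $\ell$ stages and $\lambda=\tilde O(1)$, so \eqref{eq:small} completes the proof.
\end{proof}

Finally, we need a discrete form of the classical sublevel set estimate.

\begin{lemma}[Sublevel Sets]\label{lem:sublevel}
Let $1\le m<\beta$, and let $f$ be $m$ times continuously differentiable with $|f^{(m)}|\ge s>0$ on an interval. Suppose $|f|\le q$ at $p$ points of the interval whose pairwise distances are at least $\delta$. Then $p\le m+C\delta^{-1}(q/s)^{1/m}$.
\end{lemma}

\begin{proof}
Assume $p>m$. Choose $m+1$ of the points with consecutive distances at least $d=\delta\lfloor(p-1)/m\rfloor\ge\delta p/(2m)$. The divided difference of $f$ at these points equals $f^{(m)}(\zeta)/m!$ for some $\zeta$ in the interval. Its absolute value is also at most $(m+1)q/d^m$. Thus $d^m\le(m+1)!\,q/s$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:key-two} and \ref{lem:key-multi}: The Cost of Probing}\label{app:key}
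We work on the clean event. By Lemma \ref{lem:rent}, it suffices to bound $Y=Y_i$ for the stage $i$ that maximizes it. Write $q=q_i$. Since $U_i\le3n$ and a minimum is at most any weighted geometric mean,
\begin{equation}\label{eq:third}
Y\le(G_i/q^2)^{1/3}(3nq)^{2/3}\le3\,G_i^{1/3}n^{2/3}\le3(nG_i+\sqrt n).
\end{equation}
If $G_i\le C_1h^\beta$, then $Y\le CTh^{\beta+1}$ by \eqref{eq:small}. If $G_i\le48q$, then $Y\le\sqrt{(48/q)(3nq)}=12\sqrt n$, with the same conclusion. In both proofs we may therefore assume
\begin{equation}\label{eq:large}
G_i>48q\qquad\text{and}\qquad G_i>C_1h^\beta\ge8Lw^\beta.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key-two}]
Put $G=\|f\|_W\ge G_i$. If both arms are plausible in round $t$, then $|f(t/T)|\le4q$ by Lemma \ref{lem:rent}. We count such rounds.

For $x\in W$, let $p_x$ be the Taylor polynomial of $f$ of degree $\beta-1$ at $x$. By \eqref{eq:taylor} and \eqref{eq:large}, $\|f-p_x\|_W\le2Lw^\beta\le G/4$. Hence $3G/4\le\|p_x\|_W\le5G/4$. It follows that
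\begin{equation}\label{eq:jet}
G/4\le\max_{0\le m<\beta}w^m|f^{(m)}(x)|\le CG\qquad\text{for all }x\in W.
\end{equation}
The left inequality holds because $\|p_x\|_W\le\sum_{m<\beta}w^m|f^{(m)}(x)|/m!$ and $\sum_m1/m!<3$. The right one is equivalence of norms, after rescaling $W$ to unit length.

By \eqref{eq:jet} and $2Lw^\beta\le G/4$, each function $w^mf^{(m)}$ with $m<\beta$ is $(CG/w)$-Lipschitz on $W$. So we can cut $W$ into at most $C$ intervals on which each of these functions varies by at most $G/6$. By the left inequality in \eqref{eq:jet}, each interval has an index $m<\beta$ such that
\[w^m|f^{(m)}|\ge G/12\quad\text{throughout the interval}.\]

On an interval with index $0$ we have $|f|\ge G/12>4q$, so it contributes nothing to $U_i$. If all indices are $0$, then $Y=0$. Otherwise let $m\ge1$ be the largest index. Then $W$ is $m$-fast. Apply Lemma \ref{lem:sublevel} with $\delta=1/T$ on every interval of positive index. Since $q/G<1$, the largest index gives the largest bound, and
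\[U_i\le C\big(1+Tw\,(q/G)^{1/m}\big)\le C\big(1+n\,(q/G)^{1/m}\big).\]
Therefore
\[Y\le Cq+C\min\big\{Gq^{-2},\ nG^{-1/m}q^{(m+1)/m}\big\}.\]
Bound the minimum by the geometric mean with weights $\frac{m+1}{3m+1}$ and $\frac{2m}{3m+1}$. The powers of $q$ cancel, and we get
\[Y\le C\lambda+C\,G^{(m-1)/(3m+1)}n^{2m/(3m+1)}.\]
The claim follows from $n\le2\Delta T$ and $\frac{2m}{3m+1}=\frac{1+\theta}2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key-multi}]
Choose $a,b\in\cA_{i+1}$ and a round $t$ of $W$ such that $f=\mu_a-\mu_b$ satisfies $f(t/T)=G_i$. Arm $b$ is plausible in some round $t'$ of $W$, so $f(t'/T)\le4q\le G_i/2$. Thus $f$ varies by at least $G_i/2$ on $W$.

If $\beta=1$, this forces $G_i\le4Lw$, contradicting \eqref{eq:large}. So $\beta\ge2$ and $w\|f'\|_W\ge G_i/2$. We have $|f|\le G_i$ at all rounds of $W$, and $G_i>q\ge T^{-1/2}$. For large $T$ this gives
\[G_i\le\|f\|_W\le G_i+2L/T\le2G_i.\]
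Hence $W$ is $1$-fast for $f$. By \eqref{eq:third}, $Y\le C\|f\|_W^{1/3}(\Delta T)^{2/3}$.
\end{proof}

\section{Proof of Lemma \ref{lem:energy}: Conservation of Energy}\label{app:energy}
By Definition \ref{def:fast} and \eqref{eq:window}, every $m$-fast window satisfies
\[C_1h^\beta/(4h)^m\le\kappa_W\le12\|f^{(m)}\|_W\le C.\]
Window lengths lie in $[1/T,1]$. We can therefore sort the $m$-fast windows into $O(\log^2T)$ classes, such that in each class the energies lie in some range $[\kappa,2\kappa]$ and the lengths in some range $[w,2w]$. It suffices to show that such a class has at most $C\kappa^{-1/(\beta-m)}$ members.

Put $s=\kappa/12$. Every window $W$ of the class contains a point where $|f^{(m)}|\ge s$, and satisfies
\begin{equation}\label{eq:level}
\|f\|_W\le2\kappa(2w)^m.
\end{equation}

Cut $[0,1]$ into $\lceil(8L/s)^{1/(\beta-m)}\rceil\le C\kappa^{-1/(\beta-m)}$ equal closed intervals $J$. The function $f^{(\beta-1)}$ is $2L$-Lipschitz. By Taylor's theorem, on each $J$ there is a polynomial $P_J$ of degree less than $\beta-m$ with
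\[\|f^{(m)}-P_J\|_J\le2L|J|^{\beta-m}\le s/4.\]
The set $\{x\in J:|P_J(x)|\ge s/2\}$ is a union of at most $2\beta$ closed intervals, possibly single points. We call them \emph{components}. We have $|f^{(m)}|\ge s/4$ on every component, and the components cover $\{|f^{(m)}|\ge s\}$. In particular, every window of the class meets a component. It remains to show that a component $K$ meets at most $C$ windows of the class.

At most six windows contain an endpoint of $K$. Every other window that meets $K$ lies inside $K$. Suppose $p$ windows of the class lie inside $K$. Each point belongs to at most three windows, so their union has measure at least $pw/3$. Take a maximal subset of this union with pairwise distances at least $w$. The intervals of length $2w$ centered at its points cover the union, so it has at least $p/6$ points. By \eqref{eq:level} and Lemma \ref{lem:sublevel},
\[\frac p6\le m+\frac Cw\left(\frac{2\kappa(2w)^m}{s/4}\right)^{1/m}\le C.\]
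This completes the proof. \hfill$\square$

\section{Proofs of Propositions \ref{prop:two} and \ref{prop:multi} and Theorems \ref{thm:two} and \ref{thm:multi}}\label{app:final}
\begin{proof}[Proof of Propositions \ref{prop:two} and \ref{prop:multi}]
We work on the intersection of the clean event and the event of Proposition \ref{prop:plan}. Its complement contributes at most $4$ to the regret.

Every odd round is a planned round or a bridge round. Every even round either belongs to a comb that is used for probing, or copies the preceding round at an extra cost of at most $2L/T$. The bridge rounds of block $0$ cost at most $2n_0$. By Proposition \ref{prop:plan}, the total cost is therefore at most $\tilde O(Th^\beta)$ plus twice the total cost of probing.

Each plan causes at most two windows to be probed, so there are $\tilde O(1/h)$ probed windows. The terms $\tilde O(Th^{\beta+1})$ in Lemmas \ref{lem:key-two} and \ref{lem:key-multi} thus sum to $\tilde O(Th^\beta)$. What remains is a bounded number of sums
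\[Q=\sum_{W\ m\text{-fast for }f}\|f\|_W^\theta\,(\Delta T)^{(1+\theta)/2},\]
one for each $f=\mu_a-\mu_b$ and each pair $(m,\theta)$ in the relevant lemma. For $\beta=1$ there are none. Put
\[E=\Delta^{m\theta}(\Delta T)^{(1+\theta)/2}.\]
Since $\|f\|_W\le\kappa_W(4\Delta)^m$, we have $Q\le CE\sum_W\kappa_W^\theta$. By Lemma \ref{lem:energy},
\[\sum_W\kappa_W^\theta\le\Big(\max_{ch^{\beta-m}\le\kappa\le C}\kappa^{\theta-1/(\beta-m)}\Big)\sum_W\kappa_W^{1/(\beta-m)}=\tilde O\big(1+h^{(\beta-m)\theta-1}\big).\]
Using $\Delta\le h$ and then $Th^{2\beta+1}\ge1$,
\[E\,h^{(\beta-m)\theta-1}\le h^{\beta\theta-1}(hT)^{(1+\theta)/2}=(Th^\beta)^\theta\big(\sqrt{T/h}\big)^{1-\theta}\le Th^\beta.\]
Hence $Q=\tilde O(E+Th^\beta)$, where $Th^\beta\le T^\gamma+T\Delta^\beta$.

For $\theta=\frac{m-1}{3m+1}$ we have $E=T^{2m/(3m+1)}\Delta^{m(m+1)/(3m+1)}=\rho_m(1/\Delta)$, which proves Proposition \ref{prop:two}. For $m=1$ and $\theta=\frac13$ we have $E=T^{2/3}\Delta$, which proves Proposition \ref{prop:multi}.
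\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:multi}]
The lower bounds follow from Theorems \ref{thm:lb-any}, \ref{thm:lb-three} and \ref{thm:lb-one}, together with the observation at the end of Section \ref{sec:lb}. For $k=2$ they use only one-armed instances.

If $M<2(\ell+1)^2$, the trivial bound $2T$ is $\tilde O(T/M^\beta)$. Otherwise, run $\mathrm{PP}(\Delta)$ with
\[\Delta=\max\{T^{-1/2},\ 2(\ell+1)/M\}.\]
It uses at most $(\ell+1)^2+M/2\le M$ batches. If $\Delta=2(\ell+1)/M$, Propositions \ref{prop:two} and \ref{prop:multi} give the claimed bounds. If $\Delta=T^{-1/2}$, every term in those propositions is at most $T^\gamma$, and the claimed bounds hold as well.
\end{proof}

\end{document}
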